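# Learning Smoothed Sequence Profiles over Unknown Deletion Channels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a string of $n$ probabilities from unaligned samples, each obtained by drawing one bit per position and deleting some bits at unrecorded locations. Polynomial-time recovery was known for uniformly random probabilities and independent deletions at a sufficiently small common rate. We prove that it is possible at every constant rate, for any string perturbed by noise of any fixed size, even when the rates are unknown and vary arbitrarily with the position. The result extends to bursts of deletions, and the algorithm recovers the channel along with the string.

## I. Introduction

A sequence profile describes a family of related sequences by one distribution of symbols per position [1]. Members of the family omit some positions, and the omissions are not marked in the data. Since the introduction of profile hidden Markov models (HMMs) [2], such models have been fitted to unaligned sequences by local search. Rivkin, Valiant and Valiant [3] formulated the basic learning problem as *generalized trace reconstruction*. A trace is produced by drawing independent bits with means $p_1,\dots,p_n$ and deleting each with probability $\delta$, and the goal is to estimate the means. They proved that the worst case needs $2^{\Omega(\sqrt n)}$ traces. They also gave a polynomial-time algorithm when the $p_j$ are independent and uniform and $\delta$ is below a small constant. This leaves open whether efficient learning is possible at higher rates, with less randomness, or with the unknown position-specific rates that profile models are meant to describe.

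More is known when every $p_j$ is $0$ or $1$. At every constant rate, random strings need subpolynomially many traces [4], smoothed strings can be recovered in polynomial time [5], and arbitrary strings can be recovered with quasipolynomially many traces [6] and in quasipolynomial time [7]. Known position-dependent rates are treated in [8] with $\exp(O(n^{1/3}))$ traces. In these works all traces come from the same string, whereas a profile draws a new string each time.

A profile with deletions is also an HMM with $n$ states and two symbols. The spectral algorithms of [9], [10] need at least as many symbols as states. Windows of logarithmic length identify almost every HMM [11], but this gives no bound on conditioning for a prescribed transition matrix. The polynomial bounds of Sharan et al. [12] need an alphabet that is large compared with the condition number and effective degree of the transitions. The smoothed analysis of Bhaskara et al. [13] needs sparse transitions and high-dimensional observations.

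In our model, an adversary chooses the deletion probabilities in $[0,\delta]$, for any fixed $\delta<1$. The adversary also chooses the law of each $p_j$, subject only to a density bound $1/\sigma$. We recover both the $p_j$ and the deletion probabilities in time polynomial in $n$ for every fixed $\sigma$, and quasipolynomial when $\sigma$ is inverse polynomial. The same holds for every left-to-right HMM without self-loops whose transition matrix is well conditioned and has light tails.

With one common rate, the statistics of undeleted windows can be found by extrapolating in that rate [5]. With $n$ unknown rates there is no single parameter to extrapolate, so we do not undo the channel. We prove that the laws of the $O(\log n)$ output symbols following the different positions are robustly linearly independent. A standard spectral step then finds all the parameters.

Section II defines profiles and Section III states the results. Section IV develops the tools, Section V proves linear independence, and Section VI gives the algorithm.

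*Notation.* Sets are calligraphic, matrices are uppercase, and vectors are bold, with entries such as $v_a$. The all-one column is $\mathbf 1$. Intervals of sites contain only integers, $[n]=[1,n]$, and logarithms are natural unless marked otherwise. Constants, including those in $O(\cdot)$, depend only on the parameter $\kappa$ defined next.

## II. Profiles and skip matrices

**Definition 1 (Profile).** A profile consists of probabilities $p_1,\dots,p_n$ and a row-stochastic *skip matrix* $T=(T_{ab})_{0\le a\le n,\,1\le b\le n+1}$ with $T_{ab}=0$ for $b\le a$. A walk starts at site $0$ and moves according to $T$ until it reaches $n+1$. Each visited site $j\in[n]$ independently emits a bit with mean $p_j$. The emitted word is a *trace*.

**Definition 2 (Regularity).** For $\kappa\ge2$, a skip matrix is $\kappa$-regular if
$$T_{ab}\le\kappa e^{-(b-a)/\kappa}\qquad\text{and}\qquad \|\mathbf cT\|_1\ge\|\mathbf c\|_1/\kappa\quad\text{for all row vectors }\mathbf c.$$

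The first condition makes long bursts of deletions rare. The second is the usual nonsingularity assumption for HMMs, in the $\ell_1$ form of [12].

**Proposition 1.** *The following skip matrices are regular, with $\kappa$ independent of $n$:*

1. *independent deletions with probabilities $\delta_j\le\delta<1$;*
2. *any skip matrix with uniformly exponential tails and $T_{a,a+1}\ge\frac12+\beta$ for a fixed $\beta>0$.*

*Proof.* In the first case, put $\delta_{n+1}=0$. Then $T_{ab}=(1-\delta_b)\prod_{a<j<b}\delta_j\le\delta^{b-a-1}$. Every column vector $\mathbf y$ satisfies
$$(1-\delta_b)y_b=(T\mathbf y)_{b-1}-\delta_b(T\mathbf y)_b,$$
with the last term absent for $b=n+1$. Hence the absolute row sums of $T^{-1}$ are at most $2/(1-\delta)$. In the second case, the triangle inequality gives $\|\mathbf cT\|_1\ge\sum_a|c_a|(2T_{a,a+1}-1)\ge2\beta\|\mathbf c\|_1$. ∎

For a common rate, the matrix in the first case is an instance of the resolvent formula for an automaton observed through a deletion channel [14, Theorem 1]. The second case covers the match and delete states of a profile HMM, with position-specific probabilities of opening and extending a gap.

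## III. Learning model and results

Fix a $\kappa$-regular matrix $T$ and $\sigma\in(0,1]$. The profile is *$\sigma$-smoothed* if the $p_j$ are independent and each has a density at most $1/\sigma$ on $[0,1]$. For example, $p_j$ may be uniform on an arbitrary interval of length $\sigma$. The $p_j$ are drawn once. The learner knows $n,\kappa,\sigma$ and receives independent traces.

Given a failure parameter $\alpha\in(0,1)$, set
$$\lambda=\log(e/\sigma),\qquad m=\lceil\log(n/\alpha)+\lambda^2\rceil+m_0,\qquad M=\lambda m.$$
The integer $m_0$ depends only on $\kappa$. It is chosen after all other constants, so we may assume throughout that $m$ is large. Note that $n+1\le e^m$, $\lambda\le\sqrt m$ and $m\le M\le m^{3/2}$.

**Theorem 1.** *There is an algorithm that, given $\varepsilon\in(0,1)$, uses $e^{O(M)}\varepsilon^{-2}$ traces and time $e^{O(M)}\operatorname{poly}(1/\varepsilon)$, and estimates every $p_j$ and every entry of $T$ to within $\varepsilon$. It succeeds with probability at least $1-4\alpha$ over the profile and the traces.*

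For fixed $\kappa$ and $\sigma$, the factor $e^{O(M)}$ is polynomial in $n/\alpha$. Under independent deletions we have $\delta_j=1-T_{j-1,j}$, so Proposition 1 gives the following.

**Corollary 1.** *Fix $\delta<1$ and $\sigma>0$. A $\sigma$-smoothed string of probabilities, together with arbitrary unknown deletion probabilities $\delta_j\le\delta$, can be recovered to $\ell_1$ error $\varepsilon$ with $\operatorname{poly}(n,1/\varepsilon)$ traces and time, with probability at least $1-1/n$.*

The positive result of [3] concerns $\sigma=1$ and a small common rate.

Theorem 1 rests on a structural result. Extend each trace in both directions by a blank symbol $\#$. For a window length $L$, let $F$ be the $n\times3^L$ matrix whose $j$th row is the law of the $L$ symbols that follow a visit to site $j$.

**Theorem 2.** *There is a constant $C$ such that, with probability at least $1-\alpha$, every $L\ge CM$ and every $\mathbf c\in\mathbb R^n$ satisfy*
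$$\|\mathbf cF\|_1\ge e^{-CM}\|\mathbf c\|_1.$$

## IV. Profiles through the deletion channel

In this section we collect some properties of the hidden walk and construct statistics that ignore prescribed parts of the profile.

### A. The hidden walk

For the analysis, extend the sites to $[-N,N]$, where $N=\lceil e^{2m}\rceil$. Put $T_{a,a+1}=1$ for $-N\le a<0$ and for $n<a<N$. Give each site outside $[n]$ an independent uniform value $p_a$.

The last row and first column of the extended $T$ vanish. Removing them leaves a triangular matrix, the direct sum of the original matrix and identity blocks. We write $T^{-1}$ for its inverse. This inverse has absolute row sums at most $\kappa$, and $(T^{-1})_{ba}=0$ for $a<b-1$. Therefore
$$T_{a,a+1}\ge\frac1\kappa\quad(a<N),\qquad \max_{b\ge a-1}|(T\mathbf y)_b|\ge\frac1\kappa\max_{b\ge a}|y_b|\quad(a>-N). \tag{1}$$

Let $G=\sum_{t\ge0}T^t$, so that $G_{ab}$ is the probability that a walk from $a$ visits $b$. Let $\boldsymbol\pi$ be the row vector with $\pi_b=G_{-N,b}$.

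**Proposition 2.** *There are constants $\gamma,\theta>0$ such that, for all indices,*

1. $\sum_b(T^t)_{ab}\,e^{3\gamma(b-a)}\le e^t$;
2. $|(T^{-1})_{ba}|\le2\kappa e^{-3\gamma|b-a|}$;
3. $\pi_b\ge\theta$ *and* $|G_{ab}-\pi_b|\le e^{-\gamma(b-a)}$.

The proof is in Appendix A.

### B. Filters

Let $D=\operatorname{diag}(p_a)$, $A_0=T$ and $A_1=DT$. For a binary word $w$ of length $k$, put $A_w=A_{w_1}\cdots A_{w_k}$. Explicitly,
$$(A_w)_{ab}=\sum_{a=a_0<\dots<a_k=b}\ \prod_{t=1}^k p_{a_{t-1}}^{\,w_t}\,T_{a_{t-1}a_t}. \tag{2}$$

**Definition 3 (Filter).** A filter is a linear combination $P=\sum_w\beta_wA_w$. Its *length* is the length of its longest word, its *cost* is $\sum_w|\beta_w|$, and its *response* is $P\mathbf 1$.

Under products, lengths add and costs are submultiplicative. If all words of $P$ have length $k$ and its cost is one, then $|P_{ab}|\le(T^k)_{ab}$.

The next construction follows the leave-one-out method of smoothed tensor analysis (see, e.g., [13], [15]). We choose a filter without looking at some variables, and use those variables for anti-concentration.

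**Proposition 3.** *Let $k\ge16$ and $\mathcal J=[s,s+k)\subseteq[-N,N)$. Let $\mathcal E$ consist of at most one interval on each side of $\mathcal J$, with $|\mathcal E|\le2^{k/4}$. There is a filter $P$ of cost one, with all words of length $k$ and coefficients depending only on $(p_a)_{a\in\mathcal E}$, such that:*

1. *$P_{ab}=0$ whenever $a,b\in\mathcal E$ are on the same side of $\mathcal J$;*
2. *if $f$ is any of $\boldsymbol\pi P\mathbf 1$, $(P\mathbf 1)_s$ and $P_{s,s+k}$, then*
$$\mathbb E\big[\,|f|^{-1/2}\ \big|\ (p_a)_{a\notin\mathcal J}\big]\le e^{O(\lambda k)}.$$

*Proof.* Use the words of length $k$ that begin and end with $1$ and have exactly $h=\lfloor k/2\rfloor+1$ ones. There are at least $2^{k-2}/k>2^{k/2}$ of them. The first property imposes at most $2^{k/2}$ homogeneous linear equations, which by (2) involve only $(p_a)_{a\in\mathcal E}$. Choose a solution of cost one by a fixed elimination rule. Some word $w$ has $|\beta_w|\ge2^{-k}$.

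No walk visits a site twice, so $f$ is multilinear in $(p_a)_{a\in\mathcal J}$. Consider the monomial $\prod_{t:w_t=1}p_{s+t-1}$. A word and a path in (2) contribute to it only if all $h$ ones of the word fall on the sites of this monomial. In particular, $a_0=s$ and $a_{k-1}=s+k-1$. This forces unit steps between these sites, and then forces the word to be $w$. By (1) and Proposition 2, the coefficient of the monomial has modulus at least $\theta(2\kappa)^{-k}$.

For real $u,v$ not both zero,
$$\mathbb E|u+vp_a|^{-1/2}\le(4/\sigma)\max(|u|,|v|)^{-1/2}. \tag{3}$$
Indeed, if $|u|\ge2|v|$, then $|u+vp_a|\ge|u|/2$. Otherwise use $\int_0^1|x+u/v|^{-1/2}dx\le2\sqrt2$. Apply (3) to the $k$ variables in turn, each time keeping the part of the polynomial that contains the chosen monomial. The conditional expectation is at most $(4/\sigma)^k\theta^{-1/2}(2\kappa)^{k/2}$. ∎

## V. The linear independence of short windows

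Our goal is to show that each vector $\mathbf c$ is detected by some inexpensive response. We first build responses that, near a given site, detect all but a few directions. We then show that the vectors $\mathbf cA_w$ cannot stay within so few directions.

Fix a site $i\in[n+1]$ and set
$$R=\lceil8M/\gamma\rceil,\qquad\mathcal I=[i-R,i+R],\qquad k=\lceil10\log_2m\rceil.$$

### A. Isolating a neighborhood

We start with a response that is nearly one around $i$ and negligible far from $i$.

**Proposition 4.** *Except with probability $e^{-2m}$, some filter of length $O(M)$ and cost $e^{O(M)}$ has a response $\mathbf z$ with*

1. $|z_a-1|\le e^{-8M+\gamma(a-i-2R)}$ *for $a\ge i-R$;*
2. $z_a=0$ *for $a>i+m^2$;*
3. $|z_a|\le e^{O(M)-3\gamma(i-a)}$ *for all $a$.*

*Proof.* Apply Proposition 3 to $\mathcal J=[s,s+13m)$, with all other sites as $\mathcal E$. The site $s$ is specified below. By Markov's inequality, $f=\boldsymbol\pi P\mathbf 1$ has modulus at least $e^{-O(M)}$ except with probability $e^{-2m}$.

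Put $\mathbf u=P\mathbf 1/f$. Then $\boldsymbol\pi\mathbf u=1$, and $u_b=0$ for $b\ge s+13m$. For $b<s$, only entries $P_{bb'}$ with $b'\ge s$ contribute to $u_b$. Proposition 2(1) therefore gives
$$|u_b|\le e^{C_0M-3\gamma(s-b)}\quad\text{for all }b, \tag{4}$$
with $C_0$ independent of $s$.

Let $K=s+13m-(i-R)$ and $\mathbf z=\sum_{t=0}^KT^t\mathbf u$. Every step moves to the right, so $z_a=(G\mathbf u)_a$ for $a\ge i-R$. For these $a$, Proposition 2(3) and (4) give
$$|z_a-1|\le\sum_{b<s+13m}e^{-\gamma(b-a)}|u_b|\le e^{C_1M-\gamma(s-a)},$$
with $C_1$ independent of $s$. Taking $s=i+2R+\lceil(C_1+8)M/\gamma\rceil$ proves the first claim. Now $K=O(M)$ and $s+13m\le i+m^2$, which gives the length, the cost and the second claim. The third follows from (4) and Proposition 2(1). ∎

### B. A triangular family of responses

The vector $\mathbf z$ is negligible outside $O(m^2)$ sites, so filters of the much shorter length $k$ can localize it further.

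**Proposition 5.** *Except with probability $2e^{-2m}$, there are filters of length $O(M)$ and cost $e^{O(M)}$ whose responses $\mathbf y^j$, $j\in\mathcal I$, satisfy*
$$y^j_a=0\quad(a>j),\qquad|y^j_a|\le2e^{k-2\gamma(j-a)}\quad(a\le j), \tag{5}$$
$$\prod_{j\in\mathcal I}|y^j_j|\ge e^{-O(k^3\lambda M)}. \tag{6}$$

*Proof.* For each $j\in\mathcal I$, take two filters from Proposition 3:

- $P_j$, for $\mathcal J=[j+2k,j+3k)$ and $\mathcal E=[j+3k,i+m^2]$;
- $P'_j$, for $\mathcal J=[j,j+k)$ and $\mathcal E=[i-m^2,j)$.

Put $f_j=(P_j\mathbf 1)_{j+2k}$ and $f'_j=(P'_j)_{j,j+k}$. Let $g_j$ be the least distance between two of $p_j,\dots,p_{j+3k}$. Except with probability $|\mathcal I|e^{-3M+O(\lambda k)}$, all $|f_j|$ are at least $e^{-6M}$. Assume this and the event of Proposition 4.

*Clearing the right side.* Let $\mathbf y=P_j\mathbf z$. It vanishes from $j+3k$ on. On $[i-R,i+2R]$ it differs from $P_j\mathbf 1$ by at most $e^{k-8M}$, by Propositions 4(1) and 2(1). Hence $|y_{j+2k}|\ge|f_j|/2$, and $|y_a|\le2$ for all $a\ge i-R$.

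*Making the last nonzero entry large.* We maintain a block $[a,b]$, initially $[j+2k,j+3k-1]$, such that $\mathbf y$ vanishes beyond $b$. Let $\mu$ be the largest modulus of $\mathbf y$ on the block. The vector $T\mathbf y$ vanishes beyond $b-1$. By (1), its largest modulus on $[a-1,b-1]$ is at least $\mu/\kappa$.

If this maximum is attained at $b-1$, replace $\mathbf y$ by $T\mathbf y$ and stop. Otherwise replace $\mathbf y$ by
$$(A_1-p_{b-1}A_0)\mathbf y=(D-p_{b-1}I)T\mathbf y$$
and the block by $[a-1,b-2]$. The new maximum is at least $g_j\mu/\kappa$, and the block is shorter by one.

We stop within $k$ rounds, with the last nonzero entry in $[j+k,j+3k)$. At most $2k$ further applications of $T$ move that entry to $j+k$, each losing a factor of at most $\kappa$. Every matrix applied is entrywise dominated in modulus by $T$, so the bound $2$ on $[i-R,N]$ is preserved.

*Clearing the left side.* Put $\mathbf y^j=P'_j\mathbf y$. This vector vanishes beyond $j$, and
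$$|y^j_j|=|f'_j\,y_{j+k}|\ge\tfrac12|f_jf'_j|\,g_j^k\,\kappa^{-3k}. \tag{7}$$
For $i-m^2\le a\le j$, only entries $(P'_j)_{ab}$ with $b\ge j$ contribute, so $|y^j_a|\le2e^{k-3\gamma(j-a)}$. For $a<i-m^2$, observe that the whole matrix applied to $\mathbf z$ is dominated by $T^t$ for some $t\le5k$. Proposition 4(3) gives
$$|y^j_a|\le e^{O(M)-3\gamma(i-a)}\le e^{-2\gamma(j-a)},$$
because $M=o(m^2)$. This proves (5). Compared with $\mathbf z$, the length has grown by at most $5k$ and the cost by a factor of at most $2^k$.

*The product of the diagonal entries.* The variable $f_j$ depends only on sites from $j+2k$ on. Restrict $j$ to one residue class modulo $k$ and reveal the sites from right to left. Proposition 3 gives
$$\mathbb E\prod_j|f_j|^{-1/2}\le e^{O(\lambda M)}.$$
The variable $f'_j$ depends only on sites before $j+k$, so revealing from left to right gives the same bound for it. For each $1\le t\le3k$, revealing from left to right and using (3) also gives
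$$\mathbb E\prod_{a=i-R}^{i+R+3k}|p_{a+t}-p_a|^{-1/2}\le e^{O(\lambda M)}.$$
By Markov's inequality, all these $5k$ products are at most $e^{O(\lambda M)}$ except with probability $5ke^{-3m}$.

On this event, $\sum_j\log(1/|f_jf'_j|)=O(k\lambda M)$. Moreover, $\log(1/g_j)$ is at most the sum of the nonnegative terms $\log(1/|p_a-p_b|)$ over pairs in $[j,j+3k]$. Each pair lies in at most $3k$ such intervals, so $\sum_j\log(1/g_j)=O(k^2\lambda M)$. Now (7) implies (6). The failure probabilities add up to at most $2e^{-2m}$. ∎

### C. Absence of small invariant subspaces

Define
$$\omega_a=e^{-\gamma|a-i|},\qquad\|\mathbf v\|_\omega^2=\sum_a\omega_a^2v_a^2,\qquad d=\lceil\lambda m^{1/20}\rceil,\qquad\eta=e^{-m^{2/3}}.$$
In the rest of this section, unit vectors and distances for rows indexed by sites refer to this norm. Since $\omega_a/\omega_b\le e^{\gamma|a-b|}$, Proposition 2 and the Schur test give a constant $C_2$ with
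$$C_2^{-1}\|\mathbf v\|_\omega\le\|\mathbf vT\|_\omega\le C_2\|\mathbf v\|_\omega. \tag{8}$$
The upper bound holds for all $\mathbf v$, and the lower bound holds whenever $v_N=0$.

**Proposition 6.** *Except with probability $e^{-2m}$, the following holds for every subspace $\mathcal U$ with $1\le\dim\mathcal U\le d$. Suppose that every unit vector of $\mathcal U$ vanishes at $N$ and has norm at most $\eta$ outside $\mathcal I$. Then some unit $\mathbf v\in\mathcal U$ and some $x\in\{0,1\}$ satisfy $\operatorname{dist}(\mathbf vA_x,\mathcal U)>\eta$.*

*Proof.* Call $a\in\mathcal I$ *crowded* if $|p_a-p_b|<\eta^{1/4}$ for some earlier $b\in\mathcal I$. Given the earlier values, this has probability at most $2|\mathcal I|\eta^{1/4}/\sigma$. The probability of at least $\sqrt m$ crowded sites is therefore at most
$$\big(2|\mathcal I|^2\eta^{1/4}/\sigma\big)^{\sqrt m}\le e^{-2m}.$$
Assume that there are fewer.

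Suppose that the conclusion fails for $\mathcal U$, and let the rows of $V$ be an orthonormal basis of $\mathcal U$. With errors measured in operator norm,
$$VT=\Phi_0V+O(\eta),\qquad VDT=\Phi_1V+O(\eta).$$
By (8), the matrices $\Phi_0$, $\Phi_1$ and $\Phi_0^{-1}$ have norm $O(1)$. For $\Phi=\Phi_1\Phi_0^{-1}$ we get $(VD-\Phi V)T=O(\eta)$. Another use of (8) yields
$$VD=\Phi V+O(\eta). \tag{9}$$

The matrix $\widetilde V=V\operatorname{diag}(\omega_a)$ has orthonormal rows in the Euclidean sense. By (9), $\Phi$ is within $O(\eta)$ of the symmetric matrix $\widetilde VD\widetilde V^\top$. Also, the columns $\boldsymbol\xi_a$ of $\widetilde V$ have norm at most one and satisfy $\Phi\boldsymbol\xi_a=p_a\boldsymbol\xi_a+O(\eta)$. Consequently,
$$|p_a-p_b|\,|\langle\boldsymbol\xi_a,\boldsymbol\xi_b\rangle|=O(\eta).$$

Let $\mathcal Z=\{a\in\mathcal I:\|\boldsymbol\xi_a\|_2\ge\eta^{1/4}\}$. After normalization, the columns at uncrowded sites of $\mathcal Z$ have pairwise inner products $O(\eta^{1/4})$. Any $d+1$ of them would be linearly independent, which is impossible in dimension at most $d$. Thus
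$$|\mathcal Z|\le q:=d+\lceil\sqrt m\rceil=O(m^{0.55}).$$

Let $E$ be the coordinate projection onto $\mathcal Z$. Then $\|V-VE\|\le\eta+\sqrt{|\mathcal I|}\,\eta^{1/4}\le\eta^{1/5}$, and so
$$V(ETE)=\Phi_0V+O(\eta^{1/5}).$$
The matrix $ETE$ is strictly triangular and supported on at most $q$ sites, so its $q$th power is zero. Iterating the last display gives $\|\Phi_0^qV\|\le e^{O(q)}\eta^{1/5}$. But $\|\Phi_0^{-1}\|=O(1)$ gives $\|\Phi_0^qV\|\ge e^{-O(q)}$. These bounds contradict each other because $q=o(m^{2/3})$. ∎

### D. Proof of Theorem 2

With probability at least $1-3(n+1)e^{-2m}\ge1-\alpha$, the conclusions of Propositions 5 and 6 hold for all $i\in[n+1]$. We claim that on this event every $\mathbf c$ supported on $[n+1]$ satisfies
$$|\mathbf cA_w\mathbf 1|\ge e^{-O(M)}\|\mathbf c\|_1\quad\text{for some word }w\text{ of length }O(M). \tag{10}$$
Normalize so that $\|\mathbf c\|_1=1$, and choose $i$ with $|c_i|\ge1/(n+1)$.

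*Growing a subspace.* We construct $\mathcal U_1\subset\dots\subset\mathcal U_{d+1}$ with $\dim\mathcal U_t=t$. Every unit vector of $\mathcal U_t$ will have the form $\mathbf cQ$, for a filter $Q$ of length less than $t$ and cost at most
$$b_t=(n+1)\big((C_2+2)/\eta\big)^{t-1}.$$
Since $dm^{2/3}=o(M)$, all $b_t$ are at most $e^{2M}$.

Start with $\mathcal U_1=\operatorname{span}(\mathbf c)$. The matrices $A_w$ are substochastic, so a unit vector of $\mathcal U_t$ has $\ell_1$ norm at most $e^{2M}$. Its weighted norm outside $\mathcal I$ is then at most $e^{-6M}\le\eta$, and it vanishes beyond $n+1+d<N$. For $t\le d$, Proposition 6 supplies $\mathbf vA_x$ at distance more than $\eta$ from $\mathcal U_t$. Subtract its projection onto $\mathcal U_t$ and normalize. The resulting vector has cost at most $(1+C_2)b_t/\eta$. Adjoining it gives $\mathcal U_{t+1}$ with the required bound.

*Detecting a vector of the subspace.* Define the triangular matrix
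$$Y_{aj}=y^j_a\,\omega_j/\omega_a\qquad(a,j\in\mathcal I).$$
By (5) its norm is $O(e^k)$, and by (6) its determinant has modulus at least $e^{-O(k^3\lambda M)}$. If $r$ of its singular values are below $e^{-M}$, then
$$e^{-O(k^3\lambda M)}\le e^{-rM}e^{O(k|\mathcal I|)}.$$
Hence $r=O(k^3\lambda)\le d$.

For a row vector $\mathbf v$, write $\widetilde{\mathbf v}=(\omega_av_a)_{a\in\mathcal I}$. There is a unit $\mathbf v\in\mathcal U_{d+1}$ for which $\widetilde{\mathbf v}$ is orthogonal to the corresponding $r$ left singular vectors. As $\|\widetilde{\mathbf v}\|_2\ge1/2$, we have $\|\widetilde{\mathbf v}Y\|_2\ge e^{-M}/2$.

For $a\notin\mathcal I$, (5) gives $\omega_j|y^j_a|\le2e^k\omega_a\le2e^{k-8M}$. Therefore
$$\big|(\widetilde{\mathbf v}Y)_j-\omega_j\,\mathbf v\mathbf y^j\big|\le2e^{k-6M},$$
and some $j$ has $|\mathbf v\mathbf y^j|\ge e^{-2M}$. This number equals $\mathbf cQP\mathbf 1$ for a filter $QP$ of length $O(M)$ and cost $e^{O(M)}$. One of its words satisfies (10).

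*Returning to traces.* Let $|w|=O(M)$ and $L\ge|w|$. A walk from $j\in[n]$ cannot reach $N$ in $|w|+1$ steps, so
$$(TA_w\mathbf 1)_j=\sum_uF_{ju}\,\phi_w(u).$$
Here $\phi_w(u)\in[0,1]$ is obtained by replacing the $t$th blank of $u$ by $p_{n+t}$ and multiplying the entries marked by the ones of $w$. Thus $\|\mathbf cF\|_1\ge|\mathbf cTA_w\mathbf 1|$ for all $\mathbf c\in\mathbb R^n$. Apply (10) to $\mathbf cT$, which is supported on $[n+1]$ and has $\ell_1$ norm at least $\|\mathbf c\|_1/\kappa$. The resulting bound on $F$ does not involve the added sites, so it holds with probability at least $1-\alpha$ over $p_1,\dots,p_n$. ∎

## VI. Algorithm

### A. Observable matrices

Read backwards, the walk has transition probabilities $T'_{ba}=\pi_aT_{ab}/\pi_b$. By Proposition 2, the entries of $T'$ and of its inverse decay exponentially. After the sites are relabeled, $T'$ is therefore regular with a constant depending only on $\kappa$.

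Let row $j$ of $B$ be the law of the $L$ symbols preceding site $j$, read backwards, given that $j$ is visited. Theorem 2 applies to both $F$ and $B$. For a suitable $L=O(M)$, both have $n$th singular value at least $e^{-O(M)}$, except with probability $2\alpha$.

From now on, restrict $D$ and $\boldsymbol\pi$ to $[n]$. Put $\Pi=\operatorname{diag}(\boldsymbol\pi)$ and $\overline T=(T_{ab})_{a,b\in[n]}$. For a trace $x_1\dots x_\ell$, let $u_t$ and $v_t$ be the windows before and after $x_t$. Define
$$\begin{aligned}
(H_0)_{uv}&=\mathbb E\sum_{t\le\ell}1\{u_t=u,\ v_t=v\},\\
(H_1)_{uv}&=\mathbb E\sum_{t\le\ell}x_t\,1\{u_t=u,\ v_t=v\},\\
(H_2)_{uv}&=\mathbb E\sum_{t<\ell}1\{u_t=u,\ v_{t+1}=v\}.
\end{aligned}$$
These counts require no alignment. Summing over the site that emits $x_t$ and using the Markov property, we obtain
$$H_0=B^\top\Pi F,\qquad H_1=B^\top\Pi DF,\qquad H_2=B^\top\Pi\overline TF. \tag{11}$$

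### B. Recovering the profile and the channel

We decompose (11) by the spectral method of [9], [10].

**Algorithm 1: Profile learning**

1. Compute empirical versions $\widehat H_0,\widehat H_1,\widehat H_2$. Let the columns of $U$ and $V$ be the top $n$ left and right singular vectors of $\widehat H_0$.
2. Put $\Gamma=(U^\top\widehat H_0V)^{-1}U^\top$. Compute $Z_1=\Gamma\widehat H_1V$, $Z_2=\Gamma\widehat H_2V$ and $\mathbf b=\Gamma\widehat H_0\mathbf 1$.
3. Find the eigenvalues $\widehat p_j$ and spectral projectors $E_j$ of $Z_1$. Let $S$ have columns $E_j\mathbf b$.
4. Put $\widehat T=S^{-1}Z_2S$ and $\widehat{\boldsymbol\pi}=\mathbf 1^\top\widehat H_0VS$.
5. Draw an edge $a\to b$ when $\widehat T_{ab}>1/(2\kappa)$, and sort the indices topologically.
6. Set $\widehat T_{0b}=(\widehat{\boldsymbol\pi}-\widehat{\boldsymbol\pi}\widehat T)_b$ for $b\in[n]$. Fill column $n+1$ so that each row sums to one.

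*Proof of Theorem 1.* Assume the bounds on $F$ and $B$. Except with probability $\alpha$, the $p_j$ are pairwise at least $g=\alpha\sigma/n^2\ge e^{-O(M)}$ apart. Each count lies in $[0,n]$, and there are $e^{O(M)}$ counts. By Hoeffding's inequality, $e^{O(M)}\zeta^{-2}$ traces estimate all three matrices to operator norm error $\zeta$, except with probability $\alpha$. Take $\zeta=\varepsilon e^{-C_3M}$ for a large constant $C_3$.

By (11) and $\pi_j\ge\theta$, the $n$th singular value of $H_0$ is at least $e^{-O(M)}$. Weyl's inequality gives the same bound for $U^\top\widehat H_0V$ and $U^\top H_0V$. With $W=FV$ we have $U^\top H_0V=(U^\top B^\top\Pi)W$. Hence $W$ and $W^{-1}$ have norm at most $e^{O(M)}$.

Keep $U$ and $V$ fixed, and suppose first that the remaining steps use the exact matrices. Since $F$ and $B$ are row-stochastic,
$$Z_1=W^{-1}DW,\qquad Z_2=W^{-1}\overline TW,\qquad\mathbf b=W^{-1}\mathbf 1,\qquad\mathbf 1^\top H_0V=\boldsymbol\pi W.$$
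The eigenvalues of $Z_1$ are the $p_j$, and $E_j\mathbf b$ is the $j$th column of $W^{-1}$. Steps 3 and 4 thus return the $p_j$, $\overline T$ and $\boldsymbol\pi$ up to a common permutation.

With the empirical matrices, these four quantities change by at most $e^{O(M)}\zeta$. On the circle of radius $g/3$ about each $p_j$, the resolvent of $W^{-1}DW$ has norm at most $e^{O(M)}$. By the resolvent identity and the contour formula for spectral projectors, each circle still encloses exactly one eigenvalue, which is therefore real. This eigenvalue and its projector move by at most $e^{O(M)}\zeta$. The same error bound follows for $S$, $S^{-1}$, $\widehat T$ and $\widehat{\boldsymbol\pi}$.

For large $C_3$, the entries of $\widehat T$ have error below $1/(2\kappa)$. Then every edge in Step 5 points forward, and by (1) every edge $j\to j+1$ is present. The topological order is therefore unique and correct. Step 6 uses the identity $\pi_b=T_{0b}+(\boldsymbol\pi\overline T)_b$, and all final errors are at most $e^{O(M)}\zeta\le\varepsilon$. The matrices have size $e^{O(M)}$, and precision $\varepsilon e^{-O(M)}$ suffices for the linear algebra. This gives the running time. ∎

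*Remark 1.* The result extends to any fixed finite alphabet, provided that the probabilities of one designated symbol are $\sigma$-smoothed. Form the windows from the indicator of that symbol. Replacing $x_t$ in $H_1$ by the indicator of another symbol, and conjugating the resulting $Z_1$ by the same $S$, gives the emission probabilities of that symbol.

## VII. Conclusion and future work

We have shown that smoothed strings of probabilities can be learned from traces in polynomial time at every constant deletion rate. The learner needs neither an alignment nor the deletion probabilities, and only the emissions need to be random. Two questions remain.

- The exponent in Theorem 1 depends on $\kappa$ and grows like $\log(1/\sigma)$. We have not optimized it, and its true dependence on these parameters is open.
- Insertions of bounded length can be modeled by optional sites, but the self-looping insert states of a full profile HMM are not covered. Propositions 3, 5 and 6 all use the fact that the walk never stays at a site.

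## Appendix

### A. Proof of Proposition 2

Choose $\gamma$ so small that
$$\sum_{t\ge1}\kappa e^{-t/\kappa}\big(e^{3\gamma t}-1\big)\le\frac1{2\kappa}.$$
Then $\sum_bT_{ab}e^{3\gamma(b-a)}\le e$, and iteration proves the first claim.

For the second claim we use the conjugation argument of Combes and Thomas [16]. Replacing $T_{ab}$ by $T_{ab}e^{\pm3\gamma(b-a)}$ changes the invertible part of $T$ by at most $1/(2\kappa)$ in the maximum absolute row sum norm. By the Neumann series, both conjugated matrices have inverses of norm at most $2\kappa$. The entries of these inverses are $(T^{-1})_{ba}e^{\pm3\gamma(a-b)}$, which proves the claim.

For the third claim, choose a constant integer $r$ such that, for all $b$,
$$\sum_{a'<b-r}\ \sum_{b'>b}T_{a'b'}\le\frac12.$$
A walk from any $a\le b$ visits $[b-r,b]$ with probability at least $1/2$. From there it reaches $b$ by unit steps with probability at least $\kappa^{-r}$. Hence $G_{ab}\ge\theta:=\kappa^{-r}/2$ for all $a\le b$. In particular, $\pi_b\ge\theta$.

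Fix $b$ and define $\Delta(a)=\max_{a'\le a}|G_{a'b}-G_{ab}|$. We show by downward induction on $a$ that $\Delta(a)\le e^{-\gamma(b-a)}$. This is immediate for $a\ge b$.

For $a'\le a<b$, let $\nu(t)$ be the probability that the first site at or beyond $a$ visited by a walk from $a'$ is $a+t$. Then $\nu(0)\ge\theta$. For $t\ge1$,
$$\nu(t)\le\sum_{a''<a}T_{a'',a+t}=O(e^{-t/\kappa}).$$
After decreasing $\gamma$ if necessary, $\sum_{t\ge1}\nu(t)e^{\gamma t}\le1-\theta+O(\gamma)\le1$. The Markov property gives $G_{a'b}=\sum_{t\ge0}\nu(t)G_{a+t,b}$, and so
$$|G_{a'b}-G_{ab}|\le\sum_{t\ge1}\nu(t)\Delta(a+t)\le e^{-\gamma(b-a)}\sum_{t\ge1}\nu(t)e^{\gamma t}\le e^{-\gamma(b-a)}.$$
This completes the induction. Taking $a'=-N$ proves the claim. ∎
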